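\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{The Markovian Incremental Subgradient Algorithm Converges Simultaneously on All Lipschitz Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the incremental subgradient algorithm for a weighted sum of convex functions when the summands are selected by finite Markov chains, possibly periodic or reducible. The convergence theorem of Massambone, Costa and Helou concerns a subsequence of the iterates, one fixed problem on a compact set, and stepsizes of order $k^{-\xi}$ with $\xi>2/3$. We allow any nonincreasing stepsizes with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. We prove that almost every realization of the chains makes the whole sequence converge to a minimizer for all solvable Lipschitz convex problems at once, in every finite dimension. The problem, the subgradients and summable errors may be chosen with full knowledge of the realization. The weighted sum of the optimality gaps is bounded uniformly over problems of given size. The stepsize conditions are necessary for every irreducible chain other than a deterministic cycle.

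\noindent\textbf{keywords:} Incremental subgradient method, Markov chains, pathwise convergence, uniform error bounds.
\end{abstract}

\section{Introduction}

An incremental subgradient algorithm minimizes a sum of convex functions by working on one summand at a time \cite{nedic}. When the summands belong to the agents of a network, it is natural to pass the current point from neighbor to neighbor along a Markov chain \cite{johansson,ram}. We call a realization of the chain a \emph{route}.

Massambone, Costa and Helou \cite{mch} extended this method to several parallel chains, which may be periodic or reducible. Their main theorem assumes a compact feasible set and stepsizes of order $k^{-\xi}$, $2/3<\xi\le1$, held constant over each period. Its conclusion is that $\liminf f(x^k)=f^*$ with probability $1$. More is known for ergodic chains. Convergence of the expected values is proved in \cite{sun}, and almost sure convergence to the solution set under square summable stepsizes is proved in \cite{yaji,paul}. Finite-time bounds for dependent samples are given in \cite{duchi,fort}, and in \cite{biyikoglu} for chains that may be periodic.

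All these results fix the problem first and draw the route afterwards, so the exceptional set of routes depends on the problem. A route may, however, be generated once and then reused, or be known to whoever supplies the data. The current point can then depend on the future of the chain, and the usual conditioning arguments do not apply. We ask whether a single set of routes of probability $1$ serves every problem. Questions of this form are familiar from the Wiener--Wintner theorem \cite{ww} and from path-by-path uniqueness for stochastic differential equations \cite{davie}.

Existing pathwise methods give a partial answer. The differential inclusion method \cite{kc,bhs} shows that the distance to the solution set vanishes whenever the series of weighted sampling errors converges. That hypothesis does not imply convergence of the iterates, as Proposition~\ref{prop:series} shows. The averaging method of Laruelle and Pag\`es \cite{lp} is closest to ours in spirit. It assumes a unique target, and its averaging hypothesis leads to $\xi>3/4$ for independent samples. The analyses of general sample orders in \cite{masse,lu} require smoothness.

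This paper makes three contributions.
\begin{itemize}
\item[(a)] Almost every route makes the whole sequence of iterates converge on all solvable Lipschitz convex problems, with a uniform bound on the optimality gaps. Compactness is not needed and the stepsizes need not respect the period.
\item[(b)] This holds under the Robbins--Monro conditions, which are already necessary for a single problem. Thus simultaneity costs nothing in the stepsizes, not even a logarithm.
\item[(c)] With constant stepsizes, the classical order $K^{-1/2}$ after $K$ iterations holds uniformly over problems of a given dimension.
\end{itemize}
For one fixed problem and a nonanticipating oracle, conclusions of this type are accessible by the Poisson equation technique \cite{bmp}, and we claim no novelty for that case. To our knowledge, the simultaneous statements are new even for independent uniform sampling.

Section~\ref{sec:alg} describes the problem and the algorithm. Section~\ref{sec:conv} contains the main theorems and their proofs. Section~\ref{sec:ex} gives examples that delimit the results, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the Appendix.

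\section{The algorithm}\label{sec:alg}

\subsection{Problem formulation}

There are $m$ agents. A \emph{problem} consists of a dimension $n\ge1$, a nonempty closed convex set $\X\subseteq\R^n$ and convex functions $f_1,\dots,f_m:\R^n\to\R$. Given a probability vector $\omega\in\R^m$, the goal is to
\[
\text{minimize}\quad f(x):=\sum_{i=1}^m\omega_if_i(x)\quad\text{over }x\in\X .
\]
We write $f^*$ for the optimal value and $\X^*$ for the set of minimizers.

\subsection{Algorithm description}

Let $s_1,\dots,s_M$ be time-homogeneous Markov chains on $\{1,\dots,m\}$ with transition matrix $P$. The matrix and the initial distributions are arbitrary, and the chains need not be independent. A route is a realization of all $M$ chains. A \emph{run} along a route is any sequence with $x^0\in\X$ and
\begin{equation}\label{eq:alg}
x^{k+1}=\mathcal P_{\X}\Big(x^k-\lambda_k\Big(\frac1M\sum_{\ell=1}^Mg_\ell^k+\epsilon^k\Big)\Big),
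\qquad g^k_\ell\in\partial f_{s_\ell(k)}(x^k).
\end{equation}
Here $\mathcal P_{\X}$ is the Euclidean projection and $\epsilon^k\in\R^n$ is an error. This is the algorithm of \cite{mch}, with the chains shifted by one index and the $M$ errors averaged. No measurability or adaptedness is required of a run.

Let $\tau$ be the first time at which every chain is in a recurrent state. It has finite moments of all orders. Let $\pi_\ell$ be the stationary distribution of the recurrent class that chain $\ell$ enters, and let $\mathbf e_i$ be the $i$th coordinate vector of $\R^m$. We set
\begin{equation}\label{eq:omega}
u^k=\frac1M\sum_{\ell=1}^M\mathbf e_{s_\ell(k)},\qquad \omega=\frac1M\sum_{\ell=1}^M\pi_\ell .
\end{equation}
The vector $\omega$ is determined by the route and takes finitely many values. We fix a constant $\gamma\ge1$ such that $\omega_i\ge1/\gamma$ whenever $\omega_i>0$. If $\omega_i=0$, then $u_i^k=0$ for all $k\ge\tau$.

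The Ces\`aro weights of \cite{mch} are $\EE\omega$. They equal $\omega$ when the class entered by each chain is not random. In general one has to use $\omega$; see Section~\ref{sec:ex}.

\section{Convergence analysis}\label{sec:conv}

\subsection{Assumptions}

\emph{Notation.} Norms without a subscript are Euclidean. For a compact interval $J$, let $|J|$ be its length and $\DD_p(J)$ its division into $2^p$ closed intervals of equal length. For a path $\phi$, put
\[
\osc(\phi;I)=\sup_{s,t\in I}\|\phi(t)-\phi(s)\|,\qquad
W(\phi;J)=\sup_{p\ge0}\Big(2^p\sum_{I\in\DD_p(J)}\osc(\phi;I)^4\Big)^{1/4}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W2}
\sum_{I\in\DD_p(J)}\osc(\phi;I)^2\le W(\phi;J)^2\qquad\text{for all }p\ge0 .
\end{equation}
The letter $c$ denotes a constant that may change from line to line.

\begin{assumption}\label{a:problem}
The set $\X^*$ is nonempty, and there is $C>0$ such that $\|g\|\le C$ for all $g\in\partial f_i(x)$, $x\in\X$ and $1\le i\le m$.
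\end{assumption}

\begin{assumption}\label{a:steps}
The stepsizes are deterministic, positive and nonincreasing, with $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$.
\end{assumption}

\begin{assumption}\label{a:errors}
The errors satisfy $\sum_k\lambda_k\|\epsilon^k\|<\infty$.
\end{assumption}

The hypotheses of \cite[Theorem 1]{mch} imply all three. Compactness of $\X$ gives Assumption~\ref{a:problem}, and the stepsizes used there satisfy Assumption~\ref{a:steps}. The moment conditions imposed there give $\EE\sum_k\lambda_k\|\epsilon^k\|<\infty$, so Assumption~\ref{a:errors} holds with probability $1$.

\subsection{Analysis}

The two main results treat diminishing and constant stepsizes.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{a:steps} hold. There is a set $\Omega_0$ of routes, of probability $1$ and depending only on the chains and the stepsizes, with the following property. For every route in $\Omega_0$, every $n$, every problem in $\R^n$ satisfying Assumption~\ref{a:problem}, and every run satisfying Assumption~\ref{a:errors}:
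\begin{itemize}
\item[(i)] the sequence $x^k$ converges to a point of $\X^*$;
\item[(ii)] if $C$, $\operatorname{dist}(x^0,\X^*)$ and $\sum_k\lambda_k\|\epsilon^k\|$ are at most $\varrho$, then
\[
\sum_{k=0}^\infty\lambda_k\big(f(x^k)-f^*\big)\le\Phi(n,\varrho)<\infty .
\]
\end{itemize}
The function $\Phi$ depends on the route and the stepsizes, but not on the problem or the run.
\end{theorem}

For example, take $\lambda_k=(k+2)^{-1/2}\ln^{-\beta}(k+2)$ with $\beta>1/2$. By (ii) and convexity, the $\lambda$-weighted average of $x^0,\dots,x^k$ has gap $O(k^{-1/2}\ln^\beta k)$, uniformly over all problems and runs with given $n$ and $\varrho$.

\begin{theorem}\label{thm:const}
There are functions $\Theta_K$ of the route with $\sup_{K\ge1}\EE\Theta_K<\infty$, and constants $c_n$ depending only on $n$ and the law of the chains, such that the following holds for almost every route. For all $K\ge1$ and $\lambda>0$, every problem in $\R^n$ satisfying Assumption~\ref{a:problem} with $\operatorname{diam}\X\le D$, and every run with $\lambda_k\equiv\lambda$ and $\|\epsilon^k\|\le\nu$,
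\[
\frac1K\sum_{k=0}^{K-1}\big(f(x^k)-f^*\big)\le c_n\Theta_K\Big(\frac{D^2}{K\lambda}+C(C+\nu)\lambda+D\nu\Big).
\]
\end{theorem}

For $\nu=0$ and $\lambda=D/(C\sqrt K)$, the bound is $2c_n\Theta_KCD/\sqrt K$. It has no term $\lambda\ln(1/\lambda)$, in contrast with \cite[Theorem 2]{mch}.

The proofs need three deterministic lemmas, which we state in continuous time. Let $t_k=\lambda_0+\dots+\lambda_{k-1}$. On $[t_k,t_{k+1})$ put $\lambda(t)=\lambda_k$, $u(t)=u^k$ and $\epsilon(t)=\epsilon^k$. Note that $\int_0^\infty\lambda(t)\,dt=\sum_k\lambda_k^2$. The route enters through
\[
S(t)=\int_0^t(u-\omega),\qquad Q_i(t)=\sup_{s\ge t}\int_t^s\Big(\frac{\omega_i}2-u_i\Big),\qquad Q=\sum_{i=1}^mQ_i .
\]
We also let $N_\varepsilon(E)$ be the largest number of intervals $[s,t]$, with disjoint interiors and contained in the closure of the interval $E$, such that $\|S(t)-S(s)\|>\varepsilon$. None of these objects involves the problem. They are estimated in Lemma~\ref{lem:route}, which contains the probabilistic part of the proofs. In particular, $Q$ is finite almost surely, and we assume below that it is finite.

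Fix a problem satisfying Assumption~\ref{a:problem} and a run. Translate so that the point of $\X^*$ nearest to $x^0$ is the origin, and put $F=f-f^*$. By optimality there are $g_i^*\in\partial f_i(0)$ such that $\bar g=\sum_i\omega_ig_i^*$ satisfies $\ip{\bar g}{y}\ge0$ for all $y\in\X$. Let $x(t)$ be the piecewise linear path with $x(t_k)=x^k$, so that $\|\dot x\|\le C+\|\epsilon\|$. Define
\[
r(t)=-\sum_{i=1}^mS_i(t)g_i^*,\qquad w=\dot r-\dot x .
\]
Every increment of $r$ has norm at most $C\sqrt m$ times that of the corresponding increment of $S$.

Fix $T>0$ and a number $D$ such that $\|x^k\|,\|x^{k+1}\|\le D$ whenever $t_k<T$. Put $\X_D=\{y\in\X:\|y\|\le D\}$ and
\begin{gather*}
\eta(t)=2C\lambda(t)\big(C+\|\epsilon(t)\|\big)+2D\|\epsilon(t)\|+3CD\sum_{i:\,\omega_i=0}u_i(t),\\
v=\ip wx+\eta,\qquad V(t)=\int_0^tv,\qquad G(t)=\int_0^t\ip{x}{dr}.
\end{gather*}
The first lemma reduces the analysis to an upper bound on $G$.

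\begin{lemma}\label{lem:basic}
For almost every $t\in[0,T]$ we have $v(t)\ge0$ and, for all $y\in\X_D$,
\begin{equation}\label{eq:vi}
\ip{w(t)}{x(t)-y}\ge-\gamma F(y)-\eta(t),\quad\text{that is,}\quad \ip{w(t)}{y}\le v(t)+\gamma F(y).
\end{equation}
Moreover,
\begin{gather}
\tfrac12\|x(t)\|^2+V(t)=\tfrac12\|x^0\|^2+G(t)+\int_0^t\eta\qquad(0\le t\le T),\label{eq:energy}\\
\int_0^TF(x)\le2V(T)+6C\Big(DQ(0)+\int_0^T(C+\|\epsilon\|)\,Q\Big).\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
Let $B_i(y)=f_i(y)-f_i(0)-\ip{g_i^*-\bar g}{y}$. On $\X$ these functions are nonnegative and $3C$-Lipschitz. They vanish at $0$, and $\sum_i\omega_iB_i=F$.

Let $t\in(t_k,t_{k+1})$ and $g=\frac1M\sum_\ell g_\ell^k$. We use in turn the identity $x(t)=x^{k+1}-(t_{k+1}-t)\dot x$, the variational inequality of the projection, and the subgradient and Lipschitz inequalities:
\begin{align*}
\ip{-\dot x}{x(t)-y}&\ge\ip{-\dot x}{x^{k+1}-y}\ge\ip{g+\epsilon^k}{x^{k+1}-y}\\
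&\ge\sum_iu_i^k\big(f_i(x(t))-f_i(y)\big)-2C\|x^{k+1}-x^k\|-2D\|\epsilon^k\| .
\end{align*}
Add $\ip{\dot r}{x(t)-y}$, where $\dot r=-\sum_iu_i^k(g_i^*-\bar g)$. This replaces each $f_i$ by $B_i$. Since $\sum_iu_iB_i(y)\le\gamma F(y)+3CD\sum_{\omega_i=0}u_i$, we obtain
\[
\ip{w}{x-y}\ge\sum_iu_iB_i(x)-\gamma F(y)-\eta .
\]
This gives \eqref{eq:vi}. Taking $y=0$ gives $v\ge\sum_iu_iB_i(x)\ge0$. Identity \eqref{eq:energy} follows from $\dot x=\dot r-w$.

Finally, $Q_i(t)+\int_0^t(\omega_i/2-u_i)$ is Lipschitz and nonincreasing in $t$, so $\omega_i/2-u_i\le-\dot Q_i$ almost everywhere. Multiply by $B_i(x(t))\ge0$ and integrate by parts. As $Q_i\ge0$,
\[
\int_0^T\Big(\frac{\omega_i}2-u_i\Big)B_i(x)\le3CD\,Q_i(0)+3C\int_0^TQ_i\|\dot x\| .
\]
Summing over $i$ proves \eqref{eq:gap}.
\end{proof}

For a compact interval $I\subseteq[0,T]$, write
\[
d(I)=\osc(x;I),\qquad o(I)=\osc(r;I),\qquad
\Gamma(I)=\sup_{s,t,\sigma\in I}\Big|\int_s^t\ip{x-x(\sigma)}{dr}\Big| .
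\]
The next lemma bounds the part of $G$ produced inside blocks of time. A run that knows the route could correlate with $r$ at every dyadic scale, and adding the scales would cost logarithms. We show that, in a suitable basis, each coordinate can do so only near one scale.

\begin{lemma}\label{lem:local}
Let $J_0,\dots,J_L$ be consecutive compact intervals with union $[0,T]$ and $|J_j|\le2|J_{j-1}|$. Put $W^2=\sum_jW(r;J_j)^2$ and $R^2=\int_0^T(F(x)+\eta)$. Then, with $c$ depending only on $n$ and $\gamma$,
\[
\Big(\sum_jd(J_j)^2\Big)^{1/2}\le c(D+R+W),\qquad\sum_j\Gamma(J_j)\le cW(D+R+W).
\]
\end{lemma}

\begin{proof}
Put $W_j=W(r;J_j)$, $R_j^2=\int_{J_j}(F(x)+\eta)$ and
\[
A_j^2=\sup_p\sum_{I\in\DD_p(J_j)}d(I)^2,\qquad\Gamma_j=\sup_p\sum_{I\in\DD_p(J_j)}\Gamma(I).
\]
These numbers are finite, because $x$ and $r$ are Lipschitz on $[0,T]$. In the first two steps we prove
\begin{equation}\label{eq:Gammaj}
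\Gamma_j\le cW_j(A_j+R_j+W_j).
\end{equation}

\emph{Step 1: choice of a basis.} Write $J=J_j$ and $U^2=A_j^2+R_j^2+W_j^2+\Gamma_j$. We may assume $U>0$. Choose a point $z\in x(J)$ with $F(z)\le R_j^2/|J|$, and let
\[
\KK=\{y-z:\ y\in\X_D,\ \|y-z\|\le U,\ F(y)\le2U^2/|J|\}.
\]
By \eqref{eq:vi}, the inner product of $w$ with any element of $\KK$ is at most
\[
\tilde v=\ip{w}{x-z}+2\gamma U^2/|J|+\eta .
\]
Since $0\in\KK$, we have $\tilde v\ge0$. From $w=\dot r-\dot x$ we get $\int_J\ip{w}{x-z}\le\Gamma(J)+d(J)^2/2$, hence $\int_J\tilde v\le cU^2$. Also $\|\int_Ew\|\le o(J)+d(J)\le2U$ for every interval $E\subseteq J$.

Apply Lemma~\ref{lem:frame} with the single set $\KK$. It gives an orthonormal basis and, for each basis vector $e$, a number $a\in[0,U]$ such that $|\ip{\cdot}{e}|\le a$ on $\KK$ and $a\int_J|\ip we|\le cU^2$. Fix $e$ and define the scalar paths
\[
\zeta=\ip{x-z}{e},\qquad\rho=\ip re,\qquad\psi=\rho-\zeta,\quad\text{so that }\dot\psi=\ip we .
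\]
Let $\mu(t)=1+|J|F(x(t))/U^2$. By convexity of $F$ and $\X_D$, the vector $(x(t)-z)/\mu(t)$ belongs to $\KK$. Hence $|\zeta|\le a\mu$, and
\begin{equation}\label{eq:two}
\frac1{|J|}\int_J|\zeta|\le2a,\qquad a\int_J|\dot\psi|\le cU^2 .
\end{equation}

\emph{Step 2: summation over scales.} Fix $p$ and, for each $I\in\DD_p(J)$, points $s_I,t_I,\sigma_I\in I$. We claim that
\begin{equation}\label{eq:scalar}
\sum_{I\in\DD_p(J)}\Big|\int_{s_I}^{t_I}\big(\zeta-\zeta(\sigma_I)\big)\,d\rho\Big|\le cUW_j .
\end{equation}
If $a=0$, then $\zeta=0$ and there is nothing to prove. Otherwise let $q_0\ge0$ be the largest integer with $2^{q_0/2}a\le U$, and let $q_1=\max(p,q_0)$. For a path $\phi$, let $\phi_q$ be the step function given by its averages on the intervals of $\DD_q(J)$. Almost everywhere on $I$, with uniform convergence of the series,
\begin{equation}\label{eq:haar}
\zeta-\zeta(\sigma_I)=\big(\zeta_p-\zeta(\sigma_I)\big)+(\rho-\rho_{q_1})+\sum_{p<q\le q_1}(\zeta_q-\zeta_{q-1})-\sum_{q>q_1}(\psi_q-\psi_{q-1}).
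\end{equation}
We estimate the contribution of each term to \eqref{eq:scalar}. By \eqref{eq:W2}, the first contributes at most $\sum_Id(I)o(I)\le UW_j$. On each $I'\in\DD_{q_1}(J)$, the form $(\rho-\rho_{q_1})\,d\rho$ is the differential of $(\rho-\rho_{q_1})^2/2$. So the second term contributes at most $\frac12\sum_{I'}o(I')^2\le UW_j$.

A step function with values $\alpha=(\alpha_{I'})$ on $\DD_q(J)$, $q>p$, contributes at most
\begin{equation}\label{eq:holder}
\sum_{I'\in\DD_q(J)}|\alpha_{I'}|\,o(I')\le\|\alpha\|_{4/3}\,2^{-q/4}W_j\le\|\alpha\|_1^{1/2}\|\alpha\|_2^{1/2}\,2^{-q/4}W_j,
\end{equation}
by H\"older's inequality. The value of $\phi_q-\phi_{q-1}$ on $I'$ is bounded by the oscillation of $\phi$ on the parent of $I'$. Hence $\|\alpha\|_2\le cU$ for the terms of both sums in \eqref{eq:haar}. By \eqref{eq:two}, $\|\alpha\|_1\le2^{q+2}a$ for $\zeta_q-\zeta_{q-1}$, and $\|\alpha\|_1\le cU^2/a$ for $\psi_q-\psi_{q-1}$. The first sum involves only $q\le q_0$ and the second only $q>q_0$. By \eqref{eq:holder}, together they contribute at most
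\[
cUW_j\Big[\sum_{q\le q_0}\Big(\frac{2^{q/2}a}{U}\Big)^{1/2}+\sum_{q>q_0}\Big(\frac{U}{2^{q/2}a}\Big)^{1/2}\Big]\le cUW_j .
\]
This proves \eqref{eq:scalar}. Adding over the basis gives $\Gamma_j\le cUW_j\le cW_j(A_j+R_j+W_j+\sqrt{\Gamma_j})$, and \eqref{eq:Gammaj} follows.

\emph{Step 3: oscillation of the run.} For fixed $p$, list the intervals of $\DD_p(J_0),\dots,\DD_p(J_L)$ from left to right. The first has $d(I)\le2D$. Any other $I$ has a predecessor $I'$ with $|I|\le2|I'|$. Let $s$ minimize $F(x(\cdot))$ on $I'$. For $t\in I$, inequality \eqref{eq:vi} with $y=x(s)$ gives
\[
\tfrac12\|x(t)-x(s)\|^2\le\int_s^t\ip{x-x(s)}{dr}+\gamma(t-s)F(x(s))+\int_s^t\eta .
\]
Splitting the first integral at the common endpoint of $I'$ and $I$, we find
\[
\tfrac18d(I)^2\le\Gamma(I')+\Gamma(I)+d(I')o(I)+3\gamma\int_{I'}F(x)+\int_{I'\cup I}\eta .
\]
Sum over $I\in\DD_p(J_j)$ and take the supremum over $p$. With quantities of index $-1$ set to zero,
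\[
A_j^2\le4D^21_{\{j=0\}}+c\big[\Gamma_{j-1}+\Gamma_j+(A_{j-1}+A_j)W_j+R_{j-1}^2+R_j^2\big].
\]
Let $A^2=\sum_jA_j^2$. By \eqref{eq:Gammaj}, $\sum_j\Gamma_j\le cW(A+R+W)$. Hence $A^2\le4D^2+c(AW+R^2+W^2)$, so $A\le c(D+R+W)$. Both assertions follow.
\end{proof}

Under Assumption~\ref{a:steps}, the increments of $r$ over successive blocks need not be absolutely summable. The interaction between blocks therefore needs its own estimate.

\begin{lemma}\label{lem:coarse}
Let Assumption~\ref{a:steps} hold, and let the route satisfy the conclusion of Lemma~\ref{lem:route}(iii). Let $0\le\sigma_0<\dots<\sigma_l\le T$, $z_j=x(\sigma_j)$ and $\Delta_j=r(\sigma_{j+1})-r(\sigma_j)$. For every $\theta\in(0,1]$,
\[
\sum_{j<l}\ip{z_j}{\Delta_j}\le c\theta\Big[1+D^2+V(T)+\sum_{j<l}\sigma_{j+1}F(z_j)\Big]+\frac c\theta\Big[1+\sqrt D+\sum_{j<l}\|\Delta_j\|^2\Big],
\]
where $c$ depends only on $n$, $C$, the route and the stepsizes.
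\end{lemma}

\begin{proof}
We may assume $l\ge1$. Let $\KK_j=\{z_j,\dots,z_{l-1}\}$. On $[\sigma_j,\sigma_{j+1})$ put $\tilde v=v+\gamma\sum_{i=j}^{l-1}F(z_i)$. By \eqref{eq:vi}, Lemma~\ref{lem:frame} applies with $Y=2D+\osc(r;[0,\infty))$. Its triples $(E,e,a)$ satisfy
\begin{equation}\label{eq:triples}
\sum a\int_E|\ip we|\le c\Big[1+D^2+V(T)+\sum_{j<l}\sigma_{j+1}F(z_j)\Big],\qquad\sum\sqrt a\le c\sqrt D .
\end{equation}
Since $a\le D$, we also have $\sum a^2\le cD^2$.

The quantity to be bounded is the sum over all triples of $\sum_j\zeta_j\delta_j$. Here $\zeta_j=\ip{z_j}{e}$, $\delta_j=\ip{\Delta_j}{e}$, and $j$ ranges over the indices with $\sigma_j\in E$. For these indices $|\zeta_j|\le a$, so we may assume $a>0$.

Split the indices, from left to right, into groups. For a group starting at $\alpha$, put $\rho_j=\ip{r(\sigma_j)-r(\sigma_\alpha)}{e}$. End the group at the first $\beta\ge\alpha$ with $|\rho_{\beta+1}|>\theta a$, or at the last index if there is none. Thus $|\rho_j|\le\theta a$ for $\alpha\le j\le\beta$. Since $\zeta_{j+1}-\zeta_j=\delta_j-\int_{\sigma_j}^{\sigma_{j+1}}\ip we$, summation by parts gives
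\[
\sum_{j=\alpha}^{\beta-1}\zeta_j\delta_j=\zeta_\beta\rho_\beta-\sum_{j=\alpha}^{\beta-1}\rho_{j+1}\delta_j+\sum_{j=\alpha}^{\beta-1}\rho_{j+1}\int_{\sigma_j}^{\sigma_{j+1}}\ip we
\le\theta a^2+\theta a\int_{\sigma_\alpha}^{\sigma_\beta}|\ip we| .
\]
We used $\sum_{j=\alpha}^{\beta-1}\rho_{j+1}\delta_j\ge\rho_\beta^2/2\ge0$. The last term of the group satisfies $\zeta_\beta\delta_\beta\le\theta a^2+\delta_\beta^2/\theta$.

There are at most $1+N_\varepsilon(E)$ groups, where $\varepsilon=\theta a/(C\sqrt m)$. By Lemma~\ref{lem:route}(iii), $\theta a^2N_\varepsilon(E)\le c\theta^{-1}(\int_E\lambda+\sqrt a)$. Consequently,
\[
\sum_j\zeta_j\delta_j\le2\theta a^2+\theta a\int_E|\ip we|+\frac c\theta\Big(\int_E\lambda+\sqrt a+\sum_j\delta_j^2\Big).
\]
Sum over the triples. Each time belongs to exactly $n$ of the intervals $E$, and $\int_0^\infty\lambda<\infty$. So \eqref{eq:triples} completes the proof.
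\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b_j=2^j-1$ and $J_j=[b_j,b_{j+1}]$. Monotonicity of the stepsizes gives $\sum_j\lambda(b_j)|J_j|\le\lambda_0+2\int_0^\infty\lambda<\infty$. Let $\Omega_0$ be the set of routes for which $\tau<\infty$, the conclusion of Lemma~\ref{lem:route}(iii) holds, and
\[
\sum_jW(S;J_j)^2<\infty,\qquad\int_0^\infty Q<\infty .
\]
By Lemma~\ref{lem:route}, $\Omega_0$ has probability $1$. On $\Omega_0$ the function $Q$ is also bounded, because $Q_i\le\osc(S;[0,\infty))$.

Fix a route in $\Omega_0$, and a problem and a run as in (ii). We may take $C=\varrho$. From now on, $c$ depends only on $n$, $\varrho$, the route and the stepsizes. Fix $L$ and put
\[
T=b_{L+1},\qquad D=\max_{t\le T}\|x(t)\|+(\lambda_0+1)\varrho,\qquad\Lambda^2=1+D^2+V(T).
\]
This $D$ is admissible, since $\|x^{k+1}-x^k\|\le(\lambda_0+1)\varrho$. The definition of $\eta$ and \eqref{eq:gap} give
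\begin{equation}\label{eq:apriori}
\int_0^T\eta\le c\Lambda,\qquad\int_0^TF(x)\le c\Lambda^2 .
\end{equation}
In Lemma~\ref{lem:local} we therefore have $W\le c$ and $R\le c\Lambda$. Hence
\begin{equation}\label{eq:blocks}
\sum_{j\le L}o(J_j)^2\le c,\qquad\sum_{j\le L}d(J_j)^2\le c\Lambda^2,\qquad\sum_{j\le L}\Gamma(J_j)\le c\Lambda .
\end{equation}

Choose $\sigma_j$ in the interior of $J_j$ so that $z_j=x(\sigma_j)$ satisfies $|J_j|F(z_j)\le\int_{J_j}F(x)$. For $t\in J_l$ with $l\le L$, summation by parts gives
\begin{align*}
G(t)={}&\sum_{j<l}\ip{z_j}{r(\sigma_{j+1})-r(\sigma_j)}+\sum_{j\le l}\int_{J_j\cap[0,t]}\ip{x-z_j}{dr}\\
&+\sum_{j<l}\ip{z_{j+1}-z_j}{r(\sigma_{j+1})-r(b_{j+1})}+\ip{z_0}{r(\sigma_0)-r(0)}+\ip{z_l}{r(t)-r(\sigma_l)} .
\end{align*}
By \eqref{eq:blocks} and the Cauchy--Schwarz inequality, everything after the first sum is at most $c\Lambda$. To the first sum we apply Lemma~\ref{lem:coarse}. There $\sum\|\Delta_j\|^2\le c$ by \eqref{eq:blocks}. Since $\sigma_{j+1}\le4|J_j|$, we also have $\sum\sigma_{j+1}F(z_j)\le c\Lambda^2$ by \eqref{eq:apriori}. Thus
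\[
\max_{t\le T}G(t)\le c\theta\Lambda^2+c\Lambda/\theta\qquad(0<\theta\le1).
\]
Use \eqref{eq:energy} at $t=T$ and at a time where $\|x(t)\|$ is maximal. Since $V\ge0$, we obtain $\Lambda^2\le c_1\theta\Lambda^2+c_1\Lambda/\theta$, with $c_1\ge1$ independent of $L$ and $\theta$. The choice $\theta=1/(2c_1)$ gives $\Lambda\le4c_1^2$.

Letting $L\to\infty$, we see that the run is bounded and $\int_0^\infty F(x)\le c$. Part (ii) follows, because
\begin{equation}\label{eq:discrete}
\lambda_kF(x^k)\le\int_{t_k}^{t_{k+1}}F(x)+C\lambda_k^2(C+\|\epsilon^k\|).
\end{equation}

To prove (i), fix one $D$ that bounds the whole run. Then $\eta$ is integrable on $[0,\infty)$. We have shown that $\int_0^{b_{L+1}}\ip wx\le c$ for all $L$, so the nonnegative function $v$ is integrable as well. The function $F(x(t))$ is integrable, and it is uniformly continuous because $\|\dot x\|\le C+\|\epsilon\|$ with $\|\epsilon\|$ integrable. Hence it tends to zero, and every cluster point $y$ of the run lies in $\X^*$.

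For such $y$, \eqref{eq:vi} shows that
\[
V(t)-\ip{r(t)-x(t)}{y}
\]
is nondecreasing. It is bounded, so it converges. As $V(t)$ and $r(t)$ converge, so does $\ip{x(t)}{y}$. If $y$ and $y'$ are cluster points, it follows that $\ip{y-y'}{y}=\ip{y-y'}{y'}=0$. Therefore $y=y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $T=K\lambda$ and
\[
\Theta_K=1+\tau+\frac{W(S;[0,T])^2}{K\lambda^2}+\frac{Q(0)}\lambda+\frac1{K\lambda^2}\int_0^TQ .
\]
By scaling, $\Theta_K$ does not depend on $\lambda$. By Lemma~\ref{lem:route}(i) and (ii), its expectation is bounded uniformly in $K$.

Apply Lemma~\ref{lem:local} with the single block $[0,T]$. It gives $G(T)\le\Gamma([0,T])+DW\le cW(D+R+W)$. Insert this in \eqref{eq:energy} and \eqref{eq:gap}, and absorb the term $cWR$ into $R^2$. The result is
\[
R^2\le c\Big(D^2+W^2+\int_0^T\eta+CDQ(0)+C(C+\nu)\int_0^TQ\Big).
\]
Here $W\le C\sqrt m\,W(S;[0,T])$ and $\int_0^T\eta\le2C(C+\nu)K\lambda^2+2D\nu K\lambda+3CD\lambda\tau$. Using $CD\lambda\le D^2+C^2K\lambda^2$, we get
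\[
\int_0^TF(x)\le R^2\le c\,\Theta_K\big(D^2+C(C+\nu)K\lambda^2+D\nu K\lambda\big).
\]
Apply \eqref{eq:discrete} and divide by $K\lambda$.
\end{proof}

\begin{remark}
The proofs in \cite{ram,mch} compare the current point with a much earlier one, so that the chain has time to mix in between. That argument requires the earlier point not to anticipate the chain, and it is not used here. Several of our ingredients have precedents.
\begin{itemize}
\item Subtracting the sampled subgradient at a solution is the pathwise Lyapunov device of \cite{lp}. Using an earlier iterate as the test point, as in Step 3, is the device of \cite{shamir}.
\item Bounding the variation of a restoring force by testing it against points of a convex set goes back to the Skorokhod problem \cite{tanaka,cepa}.
\item Lemma~\ref{lem:frame} is related to length bounds for descent curves \cite{manselli} and to the separation of wide and narrow directions in \cite{argue}.
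\item The seminorm $W$ is a dyadic form of the Besov regularity $B^{1/2}_{4,\infty}$ of Brownian motion \cite{ckr}. The stopping argument for $N_\varepsilon$ is standard in the study of martingale variation \cite{lepingle}.
\end{itemize}
The new steps are Lemmas~\ref{lem:local} and~\ref{lem:coarse}, which bound an anticipating integral at this critical regularity without logarithmic loss.
\end{remark}

\section{Examples}\label{sec:ex}

We first explain the choice of weights. Take one chain on two states, with $P$ the identity matrix and uniform initial distribution. Let $\X=[-1,1]$, $f_1(x)=(x-1)^2$ and $f_2(x)=(x+1)^2$. By Theorem~\ref{thm:main}, the iterates tend to $1$ or to $-1$. The objective with weights $\EE\omega$ is $x^2+1$, which is minimized at neither point. So when the recurrent class is random, \cite[Theorem 1]{mch} has to be read with the weights \eqref{eq:omega}.

Next we show that the two summability conditions cannot be weakened.

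\begin{proposition}\label{prop:nec}
Let the chains be independent, and let $P$ be irreducible and not a permutation matrix. Let the stepsizes be positive and nonincreasing. Then conclusion (i) of Theorem~\ref{thm:main} holds for almost every route if and only if $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. If either condition fails, the conclusion fails almost surely on a fixed one-dimensional problem without errors.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $\sum\lambda_k<\infty$, take $f_i(x)=x$ and $\X=[0,1+\sum\lambda_k]$, and start at the right endpoint. Then $x^k\ge1$ for all $k$.

Suppose $\sum\lambda_k^2=\infty$. Choose $i_0,j_0$ with $p=P_{i_0j_0}\in(0,1)$, and let $h$ be the indicator of $j_0$. Put $g=h-Ph$, $f_i(x)=g(i)x$ and $\X=[-1,1]$. The subgradient used at step $k$ is $g^k=\frac1M\sum_\ell g(s_\ell(k))$. By summation by parts, $\sum_{l<k}\lambda_lg^l$ differs by a bounded amount from the martingale with increments
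\[
\frac{\lambda_k}M\sum_\ell\big[h(s_\ell(k+1))-Ph(s_\ell(k))\big].
\]
The sum of the conditional variances is at least $M^{-2}p(1-p)\sum_k\lambda_k^21_{\{s_1(k)=i_0\}}$. This is almost surely infinite, since $i_0$ has positive frequency and $\lambda_k^2$ is nonincreasing. A martingale with bounded increments and divergent sum of conditional variances is almost surely unbounded above and below \cite[Chapter VII]{neveu}.

A convergent run eventually avoids one endpoint of $\X$. If it avoids $-1$, then $x^{k+1}\le x^k-\lambda_kg^k$ for large $k$, so the sums $\sum_{l<k}\lambda_lg^l$ are bounded above. If it avoids $1$, they are bounded below. Both cases have probability zero.
\end{proof}

Finally, Theorem~\ref{thm:main} does not follow from convergence of the series $\sum\lambda_k(u^k-\omega)$, even in the plane.

\begin{proposition}\label{prop:series}
Let Assumption~\ref{a:steps} hold, and let $m=2$, $M=1$ and $\omega=(1/2,1/2)$. There are a deterministic sequence of agents with $S(t)\to0$, a problem on a compact subset of $\R^2$, and a run without errors that does not converge.
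\end{proposition}

\begin{proof}
Write points as $(p,q)$ and let $\X=[-1,1]\times[0,1]$. Put $h_j=100^{-j}$, $\ell_0=0$ and
\[
\ell_j(p,q)=h_j\big(q-h_j(2+(-1)^jp)\big)\quad(j\ge1),\qquad f=\max_{j\ge0}\ell_j .
\]
Let $f_1=f-q$ and $f_2=f+q$. Start at the origin, and always use the gradient of a maximal $\ell_j$. Let $\sigma_k=\sum_{l<k}\pm\lambda_l$, with the plus sign for agent $1$, so that $S(t_k)=(\sigma_k,-\sigma_k)/2$. Our choices will keep $\sigma_k\ge0$. By induction, this gives $q_k\le\sigma_k$.

The agents are chosen in phases $j=1,2,\dots$. Phase $j$ starts with a waiting period, in which we use agent $2$ if $\sigma_k\ge\lambda_k$ and agent $1$ otherwise. It ends when $\sigma_k<\lambda_k\le h_j/2$, which happens by Assumption~\ref{a:steps}. Then, as long as $(-1)^jp<1/2$, we repeat the following cycle: use agent $1$ until $\sigma_k\ge7h_j$, and then agent $2$ until $\sigma_k<\lambda_k$.

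During a cycle $q\le\sigma\le8h_j$, so $\ell_i<0$ for $1\le i<j$. When $q\ge4h_j$, only $\ell_j$ is maximal, and the step increases $(-1)^jp$ by $\lambda_kh_j^2$. No step of the cycle decreases $(-1)^jp$ by more than $10^{-4}\lambda_kh_j^2$. The stepsizes of a cycle add up to at most $16h_j$, so the boundary $(-1)^jp=1$ is not reached.

The stepsizes of the ascent add up to at least $6.5h_j$, and $q$ rises there at rate at least $0.99$. Hence the steps that start with $q\ge4h_j$ have total stepsize at least $h_j$. Each cycle therefore increases $(-1)^jp$ by at least $h_j^3/2$. So phase $j$ ends, and it ends with $(-1)^jp\ge1/2$. Thus the run does not converge. On the other hand, $\sigma_k\le h_{j-1}$ throughout phase $j\ge2$, so $S(t)\to0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

A route drawn once from finite Markov chains almost surely makes the incremental subgradient algorithm converge on every solvable Lipschitz convex problem in finite dimension. The stepsize conditions are those that a single problem already requires. Our constants grow exponentially with the dimension, through Lemma~\ref{lem:frame}. We do not know their true dependence on $n$, nor whether Theorem~\ref{thm:main} holds in Hilbert space with weak convergence.

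\appendix
\section{Preliminary results}

The first lemma is geometric. It converts a one-sided bound against a decreasing family of sets into two-sided bounds in a piecewise constant basis.

\begin{lemma}\label{lem:frame}
Let $\sigma_0<\dots<\sigma_l$, and let $\KK_0\supseteq\dots\supseteq\KK_{l-1}$ be nonempty compact subsets of $\{y\in\R^n:\|y\|\le D\}$. Write $\KK(t)=\KK_j$ on $[\sigma_j,\sigma_{j+1})$. Let $w$ and $\tilde v\ge0$ be integrable on $[\sigma_0,\sigma_l)$. Suppose that $\ip{w(t)}{y}\le\tilde v(t)$ for almost every $t$ and all $y\in\KK(t)$, and that $\|\int_Ew\|\le Y$ for every subinterval $E$.

Then there is a finite family of triples $(E,e,a)$, with $E=[\sigma_\alpha,\sigma_\beta)$ for some $\alpha<\beta$, $\|e\|=1$ and $0\le a\le D$, such that:
\begin{itemize}
\item[(i)] for each $t$, the vectors $e$ of the triples with $t\in E$ form an orthonormal basis;
\item[(ii)] $|\ip ye|\le a$ whenever $t\in E$ and $y\in\KK(t)$;
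\item[(iii)] with $k_n=6^n-1$ and sums taken over all triples,
\[
\sum a\int_E|\ip we|\le k_n\Big(\int\tilde v+DY\Big),\qquad\sum\sqrt a\le k_n\sqrt D .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being empty. The radius $\max_{y\in\KK(t)}\|y\|$ is nonincreasing in $t$. On the interval where it vanishes, use any orthonormal basis with $a=0$. Divide the remaining time into the intervals $E$ on which the radius lies in $(a/2,a]$, for $a=D,D/2,D/4,\dots$.

For such an $E$, choose $z$ with $\|z\|>a/2$ in the smallest of the sets $\KK(t)$, $t\in E$. Put $e=z/\|z\|$ and include the triple $(E,e,a)$. Since $\ip wz\le\tilde v$ and $\tilde v\ge0$, we have $|\ip wz|\le2\tilde v-\ip wz$ on $E$. Therefore
\[
a\int_E|\ip we|\le2\int_E|\ip wz|\le4\int_E\tilde v+2aY .
\]
Let $\Pi$ be the orthogonal projection onto $e^\perp$. For $y\in\KK(t)$ and $t\in E$, we have $\ip{\Pi w}{\Pi y}\le\tilde v+a|\ip we|$. Apply the induction hypothesis on $E$, in the space $e^\perp$, to $\Pi\KK(t)$ and $\Pi w$, with this majorant and with radius $a$. Include the resulting triples. Then (i) and (ii) hold.

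The triples arising from $E$ contribute at most
\[
(4+5k_{n-1})\int_E\tilde v+(2+3k_{n-1})aY\qquad\text{and}\qquad(1+k_{n-1})\sqrt a
\]
to the two sums in (iii). Over $a=D,D/2,\dots$ we have $\sum a\le2D$ and $\sum\sqrt a\le4\sqrt D$. Since $4+6k_{n-1}\le k_n$, this proves (iii).
\end{proof}

The second lemma collects the properties of the route.

\begin{lemma}\label{lem:route}
Let the stepsizes be positive and nonincreasing, with $\sum\lambda_k=\infty$. With $c$ depending only on the law of the chains:
\begin{itemize}
\item[(i)] $\EE\,W(S;J)^4\le c\,(\lambda(s)|J|)^2$ for every interval $J=[s,t]$;
\item[(ii)] $\EE\,Q(t)\le c\lambda(t)$ for every $t\ge0$;
\item[(iii)] if also $\sum\lambda_k^2<\infty$, then almost surely $S(t)$ converges and there is $\kappa<\infty$ such that
\[
\varepsilon^2N_\varepsilon(E)\le\kappa\Big(\int_E\lambda+\sqrt\varepsilon\Big)\quad\text{for all }\varepsilon>0\text{ and all bounded intervals }E .
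\]
\end{itemize}
\end{lemma}

\begin{proof}
The path $S$ is the average of the paths of the individual chains. Each of $W$, $Q$ and $N_\varepsilon$ is at most the sum of its counterparts for those chains. So we may assume $M=1$, and we write $s(k)$ for the chain and $\FF_k=\sigma(s(0),\dots,s(k))$.

Let $\bar P$ be the Ces\`aro limit of $P^k$, so that $P\bar P=\bar PP=\bar P^2=\bar P$. The matrix $\mathrm{Id}-P+\bar P$ is invertible. Indeed, if it annihilates $y$, then $\bar Py=0$, hence $Py=y$, hence $y=\bar Py=0$. Its inverse $Z$ satisfies $\bar PZ=\bar P$, and so $Z-PZ=\mathrm{Id}-\bar P$.

Let $h(i)$ and $Ph(i)$ be the $i$th rows of $Z$ and $PZ$. Then $d^k=h(s(k+1))-Ph(s(k))$ is a bounded martingale difference sequence. For $k\ge\tau$, row $s(k)$ of $\bar P$ equals $\omega$, and therefore
\[
u^k-\omega=d^k+h(s(k))-h(s(k+1)).
\]
For $k<\tau$ this identity holds up to an error of norm at most $2$. So every sum of $u^k-\omega-d^k$ over consecutive indices has norm at most $2\max_i\|h(i)\|+2\tau$.

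Let $H_k=\sum_{l<k}\lambda_ld^l$, which is an $\FF_k$-martingale. For a compact interval $I$, let $m_I=\max\{\|H_b-H_a\|:t_a,t_b\in I\}$, with $m_I=0$ if $I$ contains no $t_k$. Use summation by parts on the complete steps, and $\|\dot S\|\le2$ on the two incomplete ones. This gives
\begin{equation}\label{eq:mart}
\osc(S;I)\le m_I+\chi\lambda(\min I),\qquad\chi=4+2\max_i\|h(i)\|+2\tau .
\end{equation}

(i) Let $\bar\lambda=\lambda(s)$ and $I\in\DD_p(J)$. Put $\xi_I=m_I^4/(\bar\lambda|I|)^2$. The ratio $\osc(S;I)^4/(\bar\lambda|I|)^2$ is at most $16$ if $|I|<\bar\lambda$. By \eqref{eq:mart}, it is at most $8\xi_I+8\chi^4$ if $|I|\ge\bar\lambda$. Thus it suffices to bound $\EE\sup_p2^{-p}\sum_{I\in\DD_p(J)}\xi_I$, where $p$ ranges over the levels with $|I|\ge\bar\lambda$.

At such a level each $I$ contains a point $t_k$; let $t_a$ be the first. The squares of the stepsizes of the complete steps in $I$ add up to at most $\bar\lambda|I|$. The Burkholder--Davis--Gundy inequality therefore gives $\EE[\xi_I^2\mid\FF_a]\le c$. Different intervals of one level use disjoint sets of steps, so the variables $\xi_I-\EE[\xi_I\mid\FF_a]$ are orthogonal. Hence
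\[
2^{-p}\sum_{I\in\DD_p(J)}\xi_I\le c+|Z_p|\qquad\text{with}\quad\EE Z_p^2\le c2^{-p}.
\]
Since $\sum_p\EE|Z_p|\le c$, part (i) follows.

(ii) Let $\bar\lambda=\lambda(t)$ and $I_p=[t,t+2^p\bar\lambda]$. Suppose that $\int_t^s(\omega_i/2-u_i)>0$ and $2^{p-1}\bar\lambda<s-t\le2^p\bar\lambda$. Then $\omega_i\ge1/\gamma$ and $\osc(S;I_p)>2^{p-2}\bar\lambda/\gamma$. By (i) and Markov's inequality, the last event has probability at most $c4^{-p}$. The integral is always at most $s-t$. So $\EE Q_i(t)\le\bar\lambda+c\sum_{p\ge1}2^p\bar\lambda\,4^{-p}\le c\bar\lambda$.

(iii) The martingale $H_k$ is now bounded in $L^2$, so it converges almost surely. By \eqref{eq:mart}, $S(t)$ converges too.

Fix $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. Let $y_0=0$, and let $y_{k+1}=y_k+\lambda_kd^k$ if this vector has norm at most $\varepsilon$. Otherwise put $y_{k+1}=0$ and call step $k$ a \emph{reset}. In both cases,
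\[
\|y_{k+1}\|^2+\varepsilon^21_{\{k\text{ is a reset}\}}\le\|y_k\|^2+2\lambda_k\ip{y_k}{d^k}+c\lambda_k^2 .
\]
Let $\Xi_\varepsilon=\sup_b|\sum_{k<b}\lambda_k\ip{y_k}{d^k}|$. Since $y_k$ is $\FF_k$-measurable and $\|y_k\|\le\varepsilon$, Doob's inequality gives $\EE\Xi_\varepsilon\le c\varepsilon(\sum_k\lambda_k^2)^{1/2}$. Hence $\Xi=\sum_\varepsilon\varepsilon^{-1/2}\Xi_\varepsilon$ is almost surely finite. For every $E$, the number of resets among the complete steps in the closure of $E$ is at most
\[
\varepsilon^{-2}\Big(\varepsilon^2+4\Xi\sqrt\varepsilon+c\int_E\lambda\Big).
\]

Let $t^*$ be the first $t_k$ with $\chi\lambda_k\le\varepsilon$. Consider a family of intervals counted by $N_{3\varepsilon}(E)$. At most one has $t^*$ in its interior. An interval $I\subseteq[0,t^*]$ of the family has length greater than $\varepsilon$, so $\int_I\lambda\ge\varepsilon^2/\chi$. An interval $I\subseteq[t^*,\infty)$ of the family has $m_I>2\varepsilon$ by \eqref{eq:mart}, so one of its complete steps is a reset. Therefore
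\[
\varepsilon^2N_{3\varepsilon}(E)\le(\chi+c)\int_E\lambda+(2+4\Xi)\sqrt\varepsilon .
\]
As $N_\varepsilon$ is nonincreasing in $\varepsilon$, this proves the assertion for all $\varepsilon\in(0,6]$. For larger $\varepsilon$ we have $N_\varepsilon\le N_6$, and $N_\varepsilon=0$ once $\varepsilon\ge\osc(S;[0,\infty))$. Enlarging $\kappa$ completes the proof.
\end{proof}

\end{document}
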